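# Critical Window Lengths for Multi-Criterion Control and Learning in Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent plays a finite stochastic game with vector rewards against an arbitrary adversary. It wants the average of its $w(n)$ most recent rewards to approach a convex target set, or the smallest possible member of a nested family of such sets. We give a necessary and sufficient condition for what it can guarantee on windows of length $n^\beta$, from each initial state and with no recurrence assumption. The resulting value is a step function of $\beta$. Its jumps lie in a finite set of rationals determined by the numbers of states and actions, and every rational in $(0,1)$ is a jump in some game. In particular, whatever can be guaranteed for the long-term average can be guaranteed on windows $n^\beta$ for some $\beta<1$. No single $\beta<1$ serves all games, even for the scalar value of Mertens and Neyman. Under recurrence there are no jumps, and every window that grows faster than $\log n$ suffices. The same results hold for exponential forgetting. We also give an algorithm that learns to attain these guarantees approximately in an unknown game.

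## 1. Introduction

Performance requirements usually concern the recent past. A network user who has had no service for an hour gains little from a good average over the year. Long-term average criteria do not register such episodes, since a policy may be optimal and still miss its goal over longer and longer stretches of time. This paper determines how long those stretches have to be.

We work in the framework of Mannor and Shimkin (2004). There, a learning agent faces an arbitrary adversary in a stochastic game and steers its average reward vector into a *target set*. Their algorithms require a state that recurs under all policies. They observe that tight conditions are very hard to obtain without such a state (their Remark 2), and they ask for an extension to windowed or discounted criteria that emphasize recent rewards (their Section 10). We treat the two questions together for convex targets. They turn out to be linked: windows cost nothing under recurrence, beyond a logarithmic length, but they can be very costly when some transitions are irreversible.

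A variant of their temperature example shows why. A controller alternates between heating and cooling to keep the average temperature in an interval. The environment can interfere with the switch, so that a change completed within $L$ stages jams the device with probability of order $1/L$. For the long-term average this hardly matters, because the controller can switch rarely and slowly. With a window of length $w(n)$, it must switch about once per window, at a risk of order $1/w(n)$ each time. The total risk is then governed by $\sum_n w(n)^{-2}$. On windows $n^\beta$, the target can be approached with probability close to one if $\beta>1/2$, and with probability zero if $\beta\le 1/2$.

We prove that finitely many series of this kind govern every finite game. To each vector $v$ of performance levels, one level per state, we attach an exponent $p(v)$, which is rational or infinite. It is defined by a geometric condition on discounted projected games. The agent can guarantee $v$ on windows $n^\beta$ if and only if $\beta p(v)>1$. The case $\beta=1$ is the ordinary average. The steering policies that we construct tolerate small relative errors in the transition probabilities, and this leads to a learning algorithm.

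Three lines of earlier work are relevant. The first is approachability theory (Blackwell, 1956), which Shimkin and Shwartz (1993) extended to recurrent stochastic games. Milman (2006) gave conditions suited to approaching a set from all initial states at once. Kalathil et al. (2014) studied Stackelberg games, and Flesch et al. (2018) studied expected rewards in quitting games. None of these works treats sliding windows.

The second is the theory of scalar games without recurrence. Bewley and Kohlberg (1976) proved by algebraic methods that discounted values converge, and Mertens and Neyman (1981) showed that the limit can be guaranteed for the long-term average. Recent refinements reduce the memory required (Hansen et al., 2025) or allow imprecise nonincreasing stage weights (Neyman, 2026). Our weights favor recent stages, and one play must satisfy all late windows. To our knowledge the results below are new for scalar rewards as well.

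The third concerns windows of fixed or bounded length in turn-based games (Chatterjee et al., 2015; Doyen et al., 2023), and a fixed rate of forgetting (Dohmen and Trivedi, 2021). We study growing windows and simultaneous moves. The thresholds that result resemble those for cooling schedules in simulated annealing (Hajek, 1988).

Section 2 defines the model and Section 3 constructs the exponent. The main theorems are stated in Section 4. Section 5 presents the steering algorithm, and Section 6 proves that the condition is necessary. Learning is treated in Section 7 and examples in Section 8.

## 2. Multi-Criterion Stochastic Games with Windows

We first describe the game and the objective, and then the scalar games in which our condition is expressed.

### 2.1 Model Definition

The agent P1 and the adversary P2 have finite action sets $\mathcal A$ and $\mathcal B$. The state space $\mathcal S$ is finite, and $P(s'|s,a,b)$ is the transition law. The reward $m(s,a,b)$ lies in the closed Euclidean unit ball $\mathbb B\subset\mathbb R^k$. At stage $n\ge0$ the players choose $a_n,b_n$ simultaneously, and P1 receives $m_n=m(s_n,a_n,b_n)$. Their policies $\pi,\sigma$ may randomize and may depend on the whole history. The history up to $s_n$ generates $F_n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm. Inequalities between vectors in $\mathbb R^{\mathcal S}$ are coordinatewise.

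A *window* is a nondecreasing unbounded real sequence $w$ such that $w(0)=w(1)=1$ and $w(n)/n$ is nonincreasing. For $n\geq 1$ this gives

$$w(n+t)\le w(n)+t\,w(n)/n\le w(n)+t. \tag{1}$$

The *recent average* $x_n$ is defined by either of the rules

$$x_n=\frac1{\lceil w(n)\rceil}\sum_{t=n-\lceil w(n)\rceil}^{n-1}m_t,\qquad\qquad x_{n+1}=x_n+\frac{m_n-x_n}{w(n+1)}.$$

We call them the sliding rule and the forgetting rule. All results apply to both. For $w(n)=n$, both give the ordinary average.

### 2.2 P1's Objective

Let $(T_\alpha)_{\alpha\le1}$ be nonempty closed convex sets, nonincreasing in $\alpha$, with $T_\alpha=\mathbb B$ for $\alpha\le0$. The level attained by a play, and the level that P1 can guarantee, are

$$G=\sup\{\alpha\in[0,1]:d(x_n,T_\alpha)\to0\},\qquad V_w(s)=\sup_\pi\inf_\sigma\mathbb E^s_{\pi,\sigma}G .$$

We write $V_\beta$ when $w(n)=n^\beta$, $0<\beta\le1$. Three choices of $T_\alpha$ for $\alpha>0$ are of particular interest.

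1. If $T_\alpha=T$, then $V_w$ is the probability with which P1 can approach $T$.
2. If rewards lie in $[0,1]$ and $T_\alpha=[\alpha,1]$, then $G=\liminf x_n$, and $V_1$ is the Mertens–Neyman value.
3. If $T_\alpha$ requires one coordinate to be at least $\alpha$ and places fixed bounds on the others, we obtain a constrained game.

### 2.3 The Projected Discounted Games

For a scalar reward $g(s,a,b)$ and $\lambda>0$, let $\operatorname{val}_\lambda[g]\in\mathbb R^{\mathcal S}$ be the value of the game with payoff $\sum_{t\ge0}\lambda(1+\lambda)^{-t-1}g(s_t,a_t,b_t)$.

Fix $v\in[0,1]^{\mathcal S}$, the level that P1 claims in each state. For $\varepsilon\in(0,1]$ and $z\in\mathbb B$, define the projected reward

$$r^\varepsilon_z(s,a,b)=z\cdot m(s,a,b)-\min_{y\in T_{v(s)-\varepsilon}}z\cdot y+\varepsilon|z| .$$

Its value at stage $t$ is denoted by $r_z^\varepsilon(t)$. It is positively homogeneous and 3-Lipschitz in $z$. For $\varepsilon'\ge\varepsilon$ we have $r_z^{\varepsilon'}\ge r_z^\varepsilon+(\varepsilon'-\varepsilon)|z|$.

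**Definition 1** *The* defect *$\rho_\varepsilon(\lambda)$ of $v$ is the least $\delta\ge0$ for which some $U\in\mathbb R^{\mathcal S}$ satisfies*

$$\|U-v\|\le\varepsilon,\qquad \operatorname{val}_\lambda[U+r_z^\varepsilon]\ge U-\delta\quad\text{for all }z\in\mathbb B. \tag{2}$$

Here $U$ also serves as a reward that depends only on the state. The defect measures how much of its claim P1 must risk in order to steer on the time scale $1/\lambda$. It is nonincreasing in $\varepsilon$. For constant $U=v$ and $\delta=0$, condition (2) says that each projected game has nonnegative value. This is a discounted form of the condition of Shimkin and Shwartz (1993).

## 3. Preliminaries

This section lists the results that we import, relates windows to sums over intervals, and shows that the defect obeys a power law.

### 3.1 Scalar Games and Semialgebraic Functions

By Shapley (1953), $Y=\operatorname{val}_\lambda[g]$ is the unique solution of

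$$(1+\lambda)Y(s)=\operatorname{val}_{a,b}\Big\{\lambda g(s,a,b)+\sum_{s'}P(s'|s,a,b)Y(s')\Big\}, \tag{3}$$

where the right side is the value of a matrix game. The map $g\mapsto Y$ is monotone and nonexpansive.

The limit $\operatorname{val}_0[g]=\lim_{\lambda\to0}\operatorname{val}_\lambda[g]$ exists (Bewley and Kohlberg, 1976). By nonexpansiveness, the convergence is uniform on bounded sets of rewards. For every $\eta>0$, P2 can hold the expected upper limit of the ordinary averages of $g$ below $\operatorname{val}_0[g]+\eta$ (Mertens and Neyman, 1981).

We use the following standard facts (Bochnak et al., 1998; van den Dries and Miller, 1996). Sets defined by first-order formulas over the ordered real field are semialgebraic, and they admit semialgebraic selections. A semialgebraic function of $\lambda>0$ either vanishes near zero or is asymptotic to $c\lambda^q$, with $c\ne0$ and $q$ rational. In a semialgebraic family of such functions, only finitely many exponents $q$ occur.

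### 3.2 Windows and Intervals

**Lemma 2** *Let $T\subseteq\mathbb B$ be nonempty, closed and convex, and let $\delta>0$. For unit vectors $u$, put*

$$R_{j,n}(u)=\sum_{t=j}^{n-1}\Big(u\cdot m_t-\min_{y\in T}u\cdot y+\delta\Big).$$

*(a) If $d(x_n,T)\to0$ and $\delta\le1$, there is $j_0$ such that $R_{j,n}(u)\ge-3w(n)$ for all $u$ and $n>j\ge j_0$. Moreover, the ordinary average approaches $T$.*

*(b) If $\min_{j<n,\,u}R_{j,n}(u)\ge-o(w(n))$, then $\limsup d(x_n,T)\le\delta$.*

*(c) Deleting finitely many initial stages does not change the limit points of $x_n$, and hence does not change $G$.*

**Proof** (a) Choose $j_0$ so that $d(x_t,T)\le\delta$ for $t\ge j_0$. Under the sliding rule, remove successive windows from the right end of $[j,n)$. Each contributes a nonnegative amount. Fewer than $w(n)$ terms remain, and each is at least $-2$. Under the forgetting rule,

$$\sum_{t=j}^{n-1}m_t=w(n)x_n+\sum_{t=j+1}^{n-1}\big(1+w(t)-w(t+1)\big)x_t-\big(w(j+1)-1\big)x_j .$$

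The coefficients sum to $n-j$, and only the last can be negative. This gives the bound. For $j=0$, both decompositions express the ordinary average as a convex combination of the $x_t$, in which each fixed index has vanishing weight.

(b) The weight of $m_t$ in $x_n$ is at most $1/w(n)$ and is nondecreasing in $t<n$. For the forgetting rule this holds because the ratio of consecutive weights is $(w(t+2)-1)/w(t+1)\le1$. Hence

$$u\cdot x_n-\min_{y\in T}u\cdot y+\delta=\sum_{j<n}c_jR_{j,n}(u),\qquad c_j\ge0,\quad\sum_jc_j\le1/w(n).$$

The right side is at least $-o(1)$, uniformly in $u$. Convexity of $T$ gives the claim.

(c) Let $x'_n$ be the recent average after deleting $m_0$, and let $d_n=|x_{n+1}-x'_n|$. The sliding rule gives $d_n\le2/w(n+1)$. The forgetting rule gives

$$d_n\le\Big(1-\frac1{w(n+1)}\Big)d_{n-1}+\frac2{w(n)}-\frac2{w(n+1)}.$$

The added terms are summable and $\sum1/w(n)=\infty$, so $d_n\to0$. ∎

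### 3.3 The Exponent of a Claim

Write $f\asymp g$ if each function is at most a constant multiple of the other for small $\lambda$. We use the convention $\lambda^\infty=0$.

**Proposition 3** *There is a finite set $\mathcal R\subset\mathbb Q\cap[1,\infty)$, depending only on $|\mathcal S|,|\mathcal A|,|\mathcal B|$, such that each $v$ has an exponent $p(v)\in\mathcal R\cup\{\infty\}$ with*

$$\rho_\varepsilon(\lambda)\asymp\lambda^{p(v)-1}\quad\text{for all sufficiently small }\varepsilon .$$

*Moreover, for every $\varepsilon\in(0,1]$ there are a constant $K$ and a semialgebraic curve $U_\lambda$ that satisfy (2), for small $\lambda$, with $\delta=K\lambda^{p(v)-1}$.*

**Proof** We begin by discretizing directions, as Mannor and Shimkin (2004) do. For $\varepsilon\le1/2$, choose a finite $\varepsilon/3$-net $\mathcal N$ of the unit sphere. Define $\rho'_\varepsilon$ by testing (2) only at $z=\mu u$, with $\mu\in[0,1]$ and $u\in\mathcal N$. A pair $(U,\delta)$ that passes this test satisfies (2) with $2\varepsilon$ in place of $\varepsilon$. Thus

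$$\rho_{2\varepsilon}\le\rho'_\varepsilon\le\rho_\varepsilon. \tag{4}$$

Next we reduce to one direction per state. For $f:\mathcal S\to\mathcal N$, define $\rho^f$ by testing coordinate $s$ only at $z=\mu f(s)$. We claim that $\rho'_\varepsilon=\max_f\rho^f$. The inequality $\geq$ is immediate. For the converse, fix $\lambda$, let $\delta=\max_f\rho^f(\lambda)$, and set

$$\Lambda^f(U)(s)=\min\Big\{v(s)+\varepsilon,\ \delta+\min_{\mu\in[0,1]}\operatorname{val}_\lambda[U+\mu r^\varepsilon_{f(s)}](s)\Big\},\qquad \Lambda=\min_f\Lambda^f .$$

These maps are monotone and nonexpansive. For $\kappa\in(0,1)$, let $U^\kappa$ be the fixed point of the contraction $\kappa(v+\varepsilon)+(1-\kappa)\Lambda$. A single $f$ attains the minimum in all coordinates at $U^\kappa$. So $U^\kappa$ is also the fixed point of $\kappa(v+\varepsilon)+(1-\kappa)\Lambda^f$. A vector $U$ that attains $\rho^f$ lies below its image under this last map, and iteration gives $U\le U^\kappa$. Therefore $v-\varepsilon\le U^\kappa\le v+\varepsilon$. Any limit point of $U^\kappa$ as $\kappa\to0$ is a fixed point of $\Lambda$, and it shows that $\rho'_\varepsilon(\lambda)\le\delta$.

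By (3), all the functions $\rho^f$ belong to one semialgebraic family. Its parameters are $P$, $v$, $\varepsilon$ and the $|\mathcal S|$ scalar arrays $r^\varepsilon_{f(s)}$. Each $\rho^f$ is bounded. Hence $\rho'_\varepsilon\asymp\lambda^{q(\varepsilon)}$, where $q(\varepsilon)$ is infinite or lies in a fixed finite set of nonnegative rationals.

By (4), $q(\varepsilon')\le q(\varepsilon)$ whenever $\varepsilon'\le\varepsilon/2$. So $q(\varepsilon)$ equals its minimum for all small $\varepsilon$, and we call this minimum $p(v)-1$. The first assertion follows from $\rho'_\varepsilon\le\rho_\varepsilon\le\rho'_{\varepsilon/2}$. For the second, take a semialgebraic selection of minimizers for $\rho'_{\varepsilon/2}$. ∎

## 4. The Approachability Condition

We can now state the main result. A series with exponent $\infty$ is regarded as convergent.

**Theorem 4** *Consider any finite stochastic game, any nested family of convex targets, and any window $w$.*

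*(a) The vector $v=V_w$ satisfies $\sum_n w(n)^{-p(v)}<\infty$.*

*(b) If $w(n)/\log n\to\infty$ and $v\in[0,1]^{\mathcal S}$ satisfies $\sum_n\big(\log w(n)/w(n)\big)^{p(v)}<\infty$, then $V_w\ge v$.*

Part (b) is proved in Section 5 and part (a) in Section 6.

Call a window *regular* if $w(n)/\log n\to\infty$ and, for each rational exponent, the two series converge or diverge together. All powers $n^\beta$ are regular. For a regular window, the theorem says that $V_w$ is the greatest vector $v$ with $\sum_nw(n)^{-p(v)}<\infty$. In particular, the sliding and forgetting rules have the same value.

**Theorem 5** *(i) $V_\beta$ is the greatest vector $v$ with $\beta p(v)>1$. The function $\beta\mapsto V_\beta(s)$ is a nondecreasing, left-continuous step function, with jumps only at points $1/p$, $p\in\mathcal R$.*

*(ii) There are $0<\beta_0<\beta_1<1$, depending only on $|\mathcal S|,|\mathcal A|,|\mathcal B|$, with the following properties. If $w(n)\ge n^{\beta_1}$ for large $n$, then $V_w=V_1$. If $w(n)/\log n\to\infty$ and $w(n)\le n^{\beta_0}$ for large $n$, then $V_w=V_{\beta_0}$.*

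*(iii) Every nondecreasing, left-continuous step function from $(0,1]$ to $[0,1]$ with finitely many jumps, all at rational points, equals $\beta\mapsto V_\beta(s)$ for some game with $k=1$ and a single target interval.*

**Proof** For $w(n)=n^\beta$, both series converge exactly when $\beta p(v)>1$. The set of such $v$ grows with $\beta$ and changes only just after the points $1/p$. This proves (i).

For (ii), we may assume that $2\in\mathcal R$. Let $\beta_0=1/\max\mathcal R$, and choose $\beta_1<1$ so that $\beta_1p>1$ for all $p\in\mathcal R\setminus\{1\}$. In the first case both series converge exactly when $p(v)>1$. In the second they converge exactly when $p(v)=\infty$.

Part (iii) is proved in Section 8.1. ∎

**Remark 6** *The logarithmic lower limit is needed. If the rewards are independent fair signs, then $\{0\}$ is approached by the ordinary average, but not by sliding windows of length $c\log n$ for any $c$ (Erdős and Rényi, 1970).*

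**Remark 7** *The inequality $\beta p(v)>1$ means that $\rho_\varepsilon(\lambda)=o(\lambda^{1/\beta-1})$ for every $\varepsilon$. Suppose that $\beta$ and the game are rational, and that the target family is semialgebraic over $\mathbb Q$. The condition is then a first-order formula, so quantifier elimination computes $V_\beta$ exactly.*

## 5. The Window Steering Algorithm

In this section we prove Theorem 4(b). The algorithm keeps a vector $X_n$ of accumulated shortfalls and steers along the gradient of a potential, in the manner of Hart and Mas-Colell (2001) and of virtual queues (Neely, 2010). It plays optimally in a slowly changing discounted game, an idea due to Mertens and Neyman (1981). In their policy the discount rate responds to the rewards. Here the window determines the discount rate, and the rewards control the direction and length of $z$ in (2).

Fix $v$ and $w$ as in Theorem 4(b), and put $p=p(v)$. Since $w(n)\le n$, we have $p>1$.

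### 5.1 The Algorithm

We need nonincreasing rates $\lambda_n\in\{1,\frac12,\frac14,\dots\}$ such that

$$\lambda_n\to0,\qquad\sum_n\lambda_n^p<\infty,\qquad\frac{\log n}{\lambda_n}=o(w(n)). \tag{5}$$

If $p=\infty$, round $\sup_{j\ge n}(\log j/w(j))^{1/2}$ down to an allowed value.

If $p<\infty$, the sequence $c_n=(\log w(n)/w(n))^p$ is summable and eventually nonincreasing. Thus $nc_n\to0$, and so $\log n=O(\log w(n))$. For a rapidly increasing sequence $j_i$, the sequence $c'_n=\sum_ic_{\max(n,j_i)}$ is summable and nonincreasing, and $c'_n/c_n\to\infty$. Round $(c'_n)^{1/p}$ down.

Fix $\varepsilon\in(0,1]$, and take $U_\lambda$ and $K$ from Proposition 3. Define

$$Y_n(s,z)=\operatorname{val}_{\lambda_n}[U_{\lambda_n}+r^\varepsilon_z](s),\qquad e_n=\sup_{s,z}|Y_{n+1}-Y_n|+K\lambda_n^p+\frac3{n^2}.$$

Then $|Y_n|\le5$, and $Y_n$ is 3-Lipschitz in $z$.

The errors $e_n$ are summable. Indeed,

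$$\|U_\lambda-U_{\lambda/2}\|+\max_{\|g\|\le5}\big\|\operatorname{val}_\lambda[g]-\operatorname{val}_{\lambda/2}[g]\big\|$$

is semialgebraic and tends to zero. It is therefore $O(\lambda^c)$ for some $c>0$, and is summable over the powers of $1/2$.

Finally, set

$$\theta=\varepsilon/170,\qquad\psi(t)=\log(1+e^t),\qquad\Psi_n(X)=\psi\Big(\sqrt{1+|X|^2}-2\log n\Big).$$

Call a starting time $n_1$ *admissible* if the second assertion of Proposition 3 applies to all $\lambda\le\lambda_{n_1}$, and each of $\sum_{n\ge n_1}e_n$, $K\lambda_{n_1}^{p-1}$ and $\Psi_{n_1}(0)/\theta$ is at most $\varepsilon$. All large times are admissible. By Lemma 2(c), P1 may number its first stage $n_1$.

> **Input:** claim $v$, tolerance $\varepsilon$, rates $\lambda_n$, admissible time $n_1$.
>
> 0. Set $n=n_1$ and $X_n=0$.
> 1. Let $z_n=\nabla\Psi_n(X_n)$. Choose $y_n\in T_{v(s_n)-\varepsilon}$ minimizing $z_n\cdot y$.
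> 2. Play a mixed action that is optimal in (3) for $s=s_n$, $\lambda=\lambda_n$ and $g=U_{\lambda_n}+r^\varepsilon_{z_n}$.
> 3. Let $\xi_n=y_n-m_n-3\varepsilon X_n/|X_n|$, where $0/0=0$. Set $X_{n+1}=X_n+\theta\lambda_n\xi_n$.
> 4. Increase $n$ and return to step 1.

Figure 1: The window steering algorithm.

### 5.2 Convergence

The first estimate holds along every play. We state it with some slack for use in Section 7.

**Lemma 8** *Let $\tilde Y_n:\mathcal S\times\mathbb B\to\mathbb R$ be 6-Lipschitz in $z$, and put $\Phi_n=\tilde Y_n(s_n,z_n)-\Psi_n(X_n)/\theta$. Then*

$$\Phi_{n+1}-\Phi_n\ge\tilde Y_{n+1}(s_{n+1},z_n)-\tilde Y_n(s_n,z_n)+\lambda_n\big(r^\varepsilon_{z_n}(n)+\varepsilon|z_n|\big)-\frac3{n^2}.$$

**Proof** We use $0<\psi''\le\psi'\le\min\{1,e^t,\psi\}$. Let $\mu_n=\psi'(\sqrt{1+|X_n|^2}-2\log n)$. Considering the cases $|X_n|\ge1$ and $|X_n|<1$ separately gives

$$|z_n|\le\mu_n\le2|z_n|+5/n^2. \tag{6}$$

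Since $\psi''\le\psi'$, we have $|\nabla\Psi_{n+1}-\nabla\Psi_n|\le\Psi_n-\Psi_{n+1}$ everywhere. As $1/\theta\ge6$, it follows that

$$\Phi_{n+1}\ge\tilde Y_{n+1}\big(s_{n+1},\nabla\Psi_n(X_{n+1})\big)-\Psi_n(X_{n+1})/\theta .$$

At each point, the Hessian of $\Psi_n$ has norm at most the corresponding value of $\psi'$. The step from $X_n$ to $X_{n+1}$ has length at most $5\theta\lambda_n$, and $\log\psi'$ is 1-Lipschitz. So the Hessian has norm at most $2\mu_n$ along the step. Consequently,

$$|\nabla\Psi_n(X_{n+1})-z_n|\le10\theta\lambda_n\mu_n,\qquad\frac{\Psi_n(X_{n+1})-\Psi_n(X_n)}\theta\le\lambda_nz_n\cdot\xi_n+25\theta\lambda_n\mu_n .$$

Now $-z_n\cdot\xi_n=r^\varepsilon_{z_n}(n)+2\varepsilon|z_n|$. The remaining errors total $85\theta\lambda_n\mu_n$, which is at most $\varepsilon\lambda_n|z_n|+3/n^2$ by (6). ∎

**Proof of Theorem 4(b)** Take $\tilde Y_n=Y_n$, and fix any policy of P2. By step 2 and (3),

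$$\mathbb E\big[Y_n(s_{n+1},z_n)-Y_n(s_n,z_n)+\lambda_nr^\varepsilon_{z_n}(n)\,\big|\,F_n\big]\ge\lambda_nD_n, \tag{7}$$

where $D_n=Y_n(s_n,z_n)-U_{\lambda_n}(s_n)$. Condition (2) gives both $D_n\ge-K\lambda_n^{p-1}$ and $D_n\ge\Phi_n-v(s_n)-\varepsilon$. Lemma 8 therefore yields

$$\mathbb E[\Phi_{n+1}-\Phi_n|F_n]\ge\lambda_n\big(\Phi_n-v(s_n)-\varepsilon\big)^+-e_n. \tag{8}$$

At an admissible starting time, $\Phi_n\ge v(s_n)-3\varepsilon$.

To approach the targets exactly, fix $\eta\in(0,1)$ and run the algorithm in phases $i=1,2,\dots$, all with the same rates $\lambda_n$. Phase $i$ has tolerance $\varepsilon_i=\eta2^{-i}$, and it starts from $X=0$ at an admissible time $n_i$. Choose $n_i$ increasing and so large that $\log n/\lambda_n\le\varepsilon_i^2w(n)$ for $n\ge n_i$.

The change from phase $i$ to phase $i+1$ lowers $\Phi_n$ by at most $2\varepsilon_i$. To see this, note that $3|z_n|\le\Psi_n(X_n)/\theta$, so the old $\Phi_n$ is at most the old $Y_n(s_n,0)$. Changing $U$ moves $Y_n(s_n,0)$ by at most $\varepsilon_i+\varepsilon_{i+1}$. The new term $\Psi_n(0)/\theta$ is at most $\varepsilon_{i+1}$.

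Thus $\Phi_n\le5$ is a submartingale up to deterministic errors of total size at most $3\eta$. It converges almost surely to a finite limit, and $\mathbb E\Phi_\infty\ge v(s)-5\eta$ for the initial state $s$. Let $\varepsilon(n)$ be the tolerance at time $n$. Summing (8) gives

$$\sum_n\lambda_n\big(\Phi_n-v(s_n)-\varepsilon(n)\big)^+<\infty\quad\text{a.s.} \tag{9}$$

It remains to show that $G\ge\Phi_\infty$. Since $\Phi_n$ converges, $\Psi_n(X_n)$ is bounded along the play, and so $|X_n|=O(\log n)$. Within a phase, $\xi_t=(X_{t+1}-X_t)/(\theta\lambda_t)$. Sum by parts in each phase and add the resulting geometric series. For $n$ in phase $i$ this gives

$$\max_{j<n}\Big|\sum_{t=j}^{n-1}\xi_t\Big|=O\Big(\frac{\log n}{\varepsilon_i\lambda_n}\Big)=o(w(n)). \tag{10}$$

Let $\alpha<\Phi_\infty$, and call $t$ *bad* if $v(s_t)-\varepsilon(t)<\alpha$. By (9), the sum of $\lambda_t$ over bad times is finite. So there are $O(1/\lambda_n)=o(w(n))$ bad times before $n$. In particular $\alpha\le1$. At all other times $y_t\in T_\alpha$, and for every unit vector $u$,

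$$u\cdot m_t-\min_{y\in T_\alpha}u\cdot y+3\varepsilon(t)\ge-u\cdot\xi_t. \tag{11}$$

Each bad time contributes a bounded error. By (10) and (11), Lemma 2(b) applies to $T_\alpha$ for every $\delta>0$. Hence $G\ge\Phi_\infty$ almost surely. Since $\eta$ is arbitrary, $V_w\ge v$. ∎

## 6. Necessity of the Condition

We now prove Theorem 4(a). Throughout this section $v=V_w$ and $\varepsilon\le1/2$.

The difficulty is that the definition of $V_w$ gives no rate of convergence that is uniform over P2's policies. We first show that P1 can nevertheless respect a fixed budget on all intervals. The vectors $U$ in (2) will be values of games with such budgets.

### 6.1 Guarantees Along the Play

The next lemma uses the known device of resetting a policy (Mashiah-Yaakovi, 2015; Gimbert and Kelmendi, 2023).

**Lemma 9** *For $0<\eta<\varepsilon$, P1 has a policy with the following properties against every $\sigma$. There is a submartingale $Z_n$ with $v(s_n)-\eta\le Z_n\le v(s_n)$. Almost surely, there is $j_0$ such that for all unit vectors $u$,*

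$$\sum_{t=j}^{n-1}r^\varepsilon_u(t)\ge-3w(n)\quad(n>j\ge j_0),\qquad\liminf_n\frac1n\sum_{t<n}r_u^\varepsilon(t)\ge0. \tag{12}$$

**Proof** The *guarantee* of a policy at a history is the infimum, over P2's continuations, of the conditional expectation of $G$. For a fixed policy it is a submartingale. By Lemma 2(c) it is at most $v(s_n)$.

Start with an $\eta/2$-optimal policy. Whenever the guarantee of the current policy falls below $v(s_n)-\eta$, start a new $\eta/2$-optimal policy from $s_n$. Let $Z_n\in[0,1]$ be the guarantee after any reset at time $n$. Each reset adds at least $\eta/2$. So $Z_n$ is a submartingale, and the expected number of resets is at most $2/\eta$.

On the event of exactly $i$ resets, the law of the play agrees with its law under the policy that allows only $i$ resets. Under that policy, the guarantee is at most $\mathbb E[G|F_n]$, which converges to $G$. Hence $G\ge\lim Z_n$ almost surely.

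Let $\bar\alpha=\limsup v(s_n)$. We have shown that $G\ge\bar\alpha-\eta$, so $x_n$ approaches $T_{\bar\alpha-\varepsilon}$. Since $\mathcal S$ is finite, this set is contained in $T_{v(s_t)-\varepsilon}$ for all large $t$. Lemma 2(a) gives (12). ∎

Under this policy, the ordinary averages of the reward $v+r_z^\varepsilon$ have lower limit at least $\lim Z_n$. The expectation of this limit is at least $v(s_0)-\eta$. Letting $\eta\to0$, we obtain from the theorem of Mertens and Neyman that

$$\operatorname{val}_0[v+r_z^\varepsilon]\ge v\quad\text{for all }z\in\mathbb B. \tag{13}$$

Taking $U=v$ in (2) shows that $\rho_\varepsilon(\lambda)\to0$. Thus $p(v)>1$.

### 6.2 A Uniform Budget

A *budget* is a positive nondecreasing sequence $L$. Its *breach time* $\zeta$ is the first $n$ such that $\sum_{t=j}^{n-1}r_u^\varepsilon(t)<-L(n)$ for some $j<n$ and some unit vector $u$.

In the *monitored game* with horizon $N$, P2 also chooses a stopping time $\nu\le N$. P1 receives $v(s_\nu)$ if $\nu<\zeta$, and $-4$ otherwise. This finite game is solved by backward induction, with deterministic stopping decisions. As $N\to\infty$, its value decreases to a vector $H_L$. We have $-4\le H_L\le v$, and $H_L$ is nondecreasing in $L$.

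The backward induction equations pass to the limit at every history. So P1 has a policy under which the limiting value of the current history is a submartingale. Before a breach, that value at time $t$ is at most $H_{L(t+\cdot)}(s_t)$, because a fresh start tests fewer intervals. This policy therefore ensures that

$$H_L(s_0)\le\mathbb E\big[H_{L(\tau+\cdot)}(s_\tau)\mathbf 1_{\tau<\zeta}-4\cdot\mathbf 1_{\tau\ge\zeta}\big] \tag{14}$$

for every bounded stopping time $\tau$, and for every finite random time $\tau$ independent of the play. In particular, it guarantees $H_L$ for all horizons.

**Lemma 10** *$H_{Cw}\to v$ as $C\to\infty$.*

**Proof** Let $W=\lim_CH_{Cw}\le v$. Consider a *modified* monitored game, in which a breach pays $W(s_\zeta)$ instead of $-4$. We first claim that, for any budget $L\le Cw$, its limiting value is at most $W$.

Given $\eta>0$, choose $C'$ with $H_{C'w}\ge W-\eta$. Let P1 play optimally in the modified game of horizon $N$ until the breach, and then start the policy for the budget $C'w$. Before this second budget is breached, every interval sum ending at $n$ is at least $-(C+3+C')w(n)$. So in the monitored game with that larger budget, P1 guarantees the modified value minus $\eta$. Letting $N\to\infty$ and then $\eta\to0$ proves the claim.

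Suppose now that $\Delta=\max_s(v-W)(s)>0$, and let $\mathcal D$ be the set of maximizers. Choose $\gamma\in(0,\Delta]$ such that $v-W\le\Delta-\gamma$ outside $\mathcal D$. Fix $\eta<\min\{\varepsilon,\gamma/4\}$. Start in $\mathcal D$, and let P1 use the policy of Lemma 9.

P2 plays in rounds $i=0,1,\dots$, which begin at times $t_i$, with $t_0=0$. In round $i$ it plays optimally in the modified game with budget $3w(t_i+\cdot)$. This budget is at most $3(t_i+1)w$. By the claim, P2 can choose a horizon for which the value is at most $W+\eta2^{-i-1}$. The round ends when P2 would stop or a breach occurs. Let $\chi_i$ indicate that it ends without a breach. Then

$$\mathbb E\big[W(s_{t_{i+1}})+\chi_i\,(v-W)(s_{t_{i+1}})\,\big|\,F_{t_i}\big]\le W(s_{t_i})+\eta2^{-i-1}. \tag{15}$$

Let $I$ be the first index with $s_{t_I}\notin\mathcal D$. From then on P2 plays arbitrarily. No earlier round is empty, because stopping at once would pay $W+\Delta$.

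Each $t_{i\wedge I}$ is a bounded stopping time. By Lemma 9 and (15),

$$\mathbb E\,v(s_{t_{i\wedge I}})\ge v(s_0)-\eta,\qquad\mathbb E\,W(s_{t_{i\wedge I}})\le W(s_0)+\eta .$$

Subtracting gives $\gamma\Pr(I\le i)\le2\eta$. Hence $\Pr(I=\infty)\ge1/2$.

Summing (15) also shows that $\sum_{i<I}\chi_i\,(v-W)(s_{t_{i+1}})$ has finite expectation. On $\{I=\infty\}$ this sum equals $\Delta\sum_i\chi_i$. So with probability at least $1/2$ there are infinitely many rounds, and all but finitely many of them end in a breach. This contradicts (12). ∎

### 6.3 Summability of the Defect

**Proof of Theorem 4(a)** We know that $p=p(v)>1$. This settles the case in which $w(n)/n$ has a positive limit. So assume that $w(n)/n\to0$ and $p<\infty$. Take $\varepsilon$ small enough that $\rho_{2\varepsilon}(\lambda)\asymp\lambda^{p-1}$.

By Lemma 10, fix $C$ with $H_{Cw}\ge v-\varepsilon$. Put

$$U_n=H_{Cw(n+\cdot)},\qquad\lambda(n)=\frac{\varepsilon}{2(C+3)w(n)}.$$

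The vectors $U_n$ are nondecreasing in $n$ and lie between $v-\varepsilon$ and $v$. We show that the defect is bounded by their increments.

Fix a large $n$, and write $\lambda=\lambda(n)$ and $L=Cw(n+\cdot)$. Let P1 use the policy in (14) against an arbitrary $\sigma$. Let $\tau$ be independent of the play, with $\Pr(\tau=t)=\lambda(1+\lambda)^{-t-1}$ for $t\ge0$. Then $\mathbb E\tau=1/\lambda$, and the discounted payoff of $U_n+r_z^{2\varepsilon}$ equals

$$\mathbb E\Big[U_n(s_\tau)+\lambda\sum_{t<\tau}r_z^{2\varepsilon}(t)\Big]. \tag{16}$$

For a unit vector $u$, the definition of $\zeta$ gives

$$\sum_{t<\tau}r_u^{2\varepsilon}(t)\ge\varepsilon\tau-L(\tau)-3-3(\tau-\zeta)^+ .$$

Once $Cw(n)/n\le\varepsilon/2$, inequality (1) gives $\mathbb E[L(\tau)+3]\le\varepsilon\,\mathbb E\tau$. Since $\tau$ is memoryless, $\lambda\mathbb E(\tau-\zeta)^+=\Pr(\tau\ge\zeta)$. By homogeneity in $z$, and because $U_n\ge-1$, the payoff (16) is at least

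$$\mathbb E\,U_n(s_\tau)-3\Pr(\tau\ge\zeta)\ \ge\ \mathbb E\big[U_n(s_\tau)\mathbf 1_{\tau<\zeta}-4\cdot\mathbf 1_{\tau\ge\zeta}\big].$$

By (14), this is at least $U_n(s_0)-\mathbb E\|U_{n+\tau}-U_n\|$. The bound holds for all $s_0$, $\sigma$ and $z\in\mathbb B$. Therefore, for some $c>0$ and all large $n$,

$$c\,\lambda(n)^{p-1}\le\rho_{2\varepsilon}(\lambda(n))\le\mathbb E\|U_{n+\tau}-U_n\|. \tag{17}$$

Starting from a large $N_0$, let $N_{i+1}=N_i+\tau_i$, where $\tau_i$ is drawn as above with parameter $\lambda(N_i)$. Then $N_i\to\infty$ almost surely. Using the monotonicity of $\lambda(n)$, then (17), and finally the monotonicity of $U_n$, we obtain

$$\sum_{n\ge N_0}\lambda(n)^p\le\mathbb E\sum_i\tau_i\lambda(N_i)^p=\mathbb E\sum_i\lambda(N_i)^{p-1}\le\frac1c\,\mathbb E\sum_i\|U_{N_{i+1}}-U_{N_i}\|\le\frac{\varepsilon|\mathcal S|}c .$$

Since $\lambda(n)$ is a constant multiple of $1/w(n)$, the proof is complete. ∎

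We can now answer the question about windows in the recurrent setting in which it was raised.

**Corollary 11** *Suppose that $V_1$ does not depend on the state. This holds if some state is reached almost surely from every state under all policies. If $w(n)/\log n\to\infty$, then $V_w=V_1$, and P1 can ensure $G\ge V_1$ almost surely.*

**Proof** If $s^*$ is always reached, either player may wait for it, and Lemma 2(c) gives $V_1(s)=V_1(s^*)$.

Let $v=V_1$ be constant. By (13) and uniform convergence, $\operatorname{val}_\lambda[r_u^{2\varepsilon}]\ge0$ for all unit vectors $u$ once $\lambda$ is small. By homogeneity, $U=v$ satisfies (2) with tolerance $2\varepsilon$ and $\delta=0$. Thus $p(v)=\infty$. The policy of Section 5 has $\Phi_{n_i}\ge v-3\varepsilon_i$ for all $i$, so $G\ge\Phi_\infty\ge v$. Finally, $V_w\le V_1$ by Theorem 5(i), since $p(V_w)>1$. ∎

## 7. Learning in an Unknown Game

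We now assume that P1 knows neither $P$ nor $m$. Let $G^\delta$ be the level attained when each $T_\alpha$ is replaced by its expansion $\{y\in\mathbb B:d(y,T_\alpha)\le\delta\}$.

The steering algorithm balances ever smaller risks, so it might appear to need an exact model. The next lemma shows that a fixed relative accuracy is enough. Solan (2003) showed that scalar values are continuous under perturbations of this kind.

**Lemma 12** *Let $w$ be regular, and let $v=V_w$ for the transition law $P$. Construct the policy of Figure 1 for $P$, with a single tolerance $\varepsilon$. Run it in a game with the same rewards whose transition law $Q$ satisfies $|Q-P|\le\gamma Q$ entrywise, where $\gamma=\varepsilon/(20|\mathcal S|)$. Then, for every initial state $s$ and every $\sigma$,*

$$\mathbb E\,G^{3\varepsilon}\ge v(s)-8\varepsilon,\qquad G^{3\varepsilon}\ge\limsup_nv(s_n)-4\varepsilon\quad\text{a.s.}$$

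**Proof** By Theorem 4(a) and regularity, the policy is well defined. We apply Lemma 8 to

$$\tilde Y_n(s,z)=Y_n(s,z)+2\gamma\sum_{s''}|Y_n(s,z)-Y_n(s'',z)| .$$

This function is 6-Lipschitz in $z$ and lies between $Y_n$ and $Y_n+\varepsilon$. In the maximum norm, its increments in $n$ are at most twice those of $Y_n$.

Fix $n$, $z$ and $s$, and write $h(s')=Y_n(s',z)-Y_n(s,z)$. Use convexity of the absolute value for the terms with $s''\ne s$, and keep the term $s''=s$. This gives

$$\tilde Y_n(s',z)-\tilde Y_n(s,z)\ge c\,h(s')+2\gamma|h(s')|,$$

where $|c-1|\le\varepsilon/10$ and $c$ does not depend on $s'$. For any pair of actions, $|\mathbb E_Qh-\mathbb E_Ph|\le\gamma\,\mathbb E_Q|h|$. So the $Q$-expectation of the right side is at least $c\,\mathbb E_Ph$.

Combine this with (7), Lemma 8, and $|(c-1)r_z^\varepsilon|\le\varepsilon|z|/2$. We obtain

$$\mathbb E_Q[\Phi_{n+1}-\Phi_n|F_n]\ge\tfrac12\lambda_n\Big(\big(\Phi_n-v(s_n)-2\varepsilon\big)^++\varepsilon|z_n|\Big)-2e_n. \tag{18}$$

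As before, $\Phi_n$ converges, now with $\mathbb E\Phi_\infty\ge v(s)-5\varepsilon$. The nonnegative terms in (18) are almost surely summable, and (10) holds by (5). For $\alpha<\Phi_\infty-3\varepsilon$ there are again $o(w(n))$ bad times before $n$. So (11) and Lemma 2(b) give $G^{3\varepsilon}\ge\Phi_\infty-3\varepsilon$. This proves the first bound.

By (6) and (18), $\sum\lambda_n\mu_n<\infty$. Also $\mu_{n+1}\le e^{5\theta\lambda_n}\mu_n\le(1+\lambda_n)\mu_n$. The upward increments of $\mu_n$ are therefore summable, and $\mu_n$ converges. Its limit is zero because $\sum\lambda_n=\infty$. Hence $\Psi_n(X_n)=-\log(1-\mu_n)\to0$, and (2) gives $\Phi_\infty\ge\limsup v(s_n)-\varepsilon$. This proves the second bound. ∎

The learning algorithm treats unexplored actions optimistically, as in R-MAX (Brafman and Tennenholtz, 2002). Like Ashok et al. (2019), we assume a known lower bound $q_{\min}$ on the positive transition probabilities. No bound on return times or mixing times is used.

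> **Input:** regular window $w$, targets, $q_{\min}$, and $\varepsilon,\delta\in(0,1)$.
>
> 0. Set $\gamma=\varepsilon/(20(|\mathcal S|+1))$ and $N=\lceil12\gamma^{-2}q_{\min}^{-1}\log(2|\mathcal S|^2|\mathcal A||\mathcal B|/\delta)\rceil$. A triple $(s,a,b)$ is *known* once it has been observed $N$ times.
> 1. Form a model. A known triple has its observed reward and the empirical law of its first $N$ transitions. Every other triple has reward $0$ and leads to an extra absorbing state with a reward in $T_1$.
> 2. Run the algorithm of Figure 1 for this model with tolerance $\varepsilon$. Use the $3\varepsilon$-expanded targets, and claim the model's value $\hat v$ for those targets.
> 3. Whenever a triple that was not known is played, return to step 1.

Figure 2: The learning algorithm.

**Theorem 13** *Consider any finite stochastic game whose positive transition probabilities are at least $q_{\min}$, and let P1 use the algorithm of Figure 2.*

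*(a) Against every $\sigma$, with probability at least $1-\delta$,*

$$G^{6\varepsilon}\ge\limsup_nV_w(s_n)-12\varepsilon .$$

*(b) Suppose that $N$ independent samples of each triple are supplied before play. With probability at least $1-\delta$ over these samples, $\inf_\sigma\mathbb E^s_{\pi,\sigma}G^{6\varepsilon}\ge V_w(s)-16\varepsilon$ for all $s$.*

**Proof** By the multiplicative Chernoff bound, with probability at least $1-\delta$ every empirical law that is used satisfies $|\hat P-P|\le\gamma P/2\le\gamma\min\{P,\hat P\}$.

Consider a model with this accuracy. Let $Q$ be the same model with the true laws at the known triples. The value of $Q$ is at least $V_w$ on $\mathcal S$, since P1 may follow any policy of the true game and receives $G=1$ once an unknown triple is played.

Lemma 12, applied to a policy built for $Q$ and run in the empirical model, gives $\hat v\ge V_w-8\varepsilon$. Now apply the lemma to the policy of step 2, run in $Q$. It gives

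$$\mathbb E\,G^{6\varepsilon}\ge\hat v(s)-8\varepsilon,\qquad G^{6\varepsilon}\ge\limsup\hat v(s_n)-4\varepsilon\quad\text{a.s.}$$

If all triples are known, $Q$ agrees with the true game, and (b) follows.

For (a), there are at most $N|\mathcal S||\mathcal A||\mathcal B|$ restarts. After each one, the play has the law of $Q$ until the next. Given an accurate current model, the event that there is no further restart and the second bound fails has probability zero. By Lemma 2(c), the stages before the last restart do not matter. ∎

**Remark 14** *Part (a) says that the learner nearly attains the value of every state that it visits infinitely often. Under recurrence this is the full value $V_1$. In general, a comparison with the initial state requires prior information, as in (b), because an untried action may lead to a trap.*

## 8. Examples

Both examples use a *switch* of order $\ell\ge1$. It is a variant of the hide-or-run and Purgatory games (de Alfaro et al., 2007; Hansen et al., 2014). One player, the mover, chooses $i\in\{0,\dots,\ell\}$, and the opponent chooses $j$ in the same set. The outcome is a *pass* if $i=j$ and a *slip* if $i=j+1$. Otherwise nothing happens. We need two facts.

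**(M)** Suppose that the mover uses probabilities proportional to $\eta^i$, with $\eta\le1/2$. Then each stage gives a pass with probability at least $\eta^\ell/2$, and a slip is at most $\eta$ times as likely as a pass.

**(O)** Suppose that the opponent uses probabilities proportional to $\eta^{\ell-j}$, with $\eta=(2L)^{-1/\ell}$. Follow the play until something happens, for at most $L$ stages. With probability at least $\eta/4$, it does not end in a pass.

Fact (M) is immediate. For (O), let $c$ be the probability in question. A pass with $i=0$ has total probability at most $L\eta^\ell=1/2$. For $i\ge1$, a pass is $1/\eta$ times as likely as a slip. So $1-c\le1/2+c/\eta$, which gives $c\ge\eta/4$.

### 8.1 Temperature Regulation with an Unreliable Switch

There are two modes, with rewards $+1$ and $-1$, and each has $J\ge1$ levels. P1 may wait, which leaves the state unchanged, or act as the mover. A pass leads to level 1 of the other mode. A slip raises the level. A slip at level $J$ jams the device, and the reward is then $1$ forever. Play starts at level 1, and the target is $[-1/2,1/2]$. The example in the introduction has $\ell=J=1$.

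**Proposition 15** *In this game, $V_\beta=1$ if $\beta>\ell/(\ell+J)$, and $V_\beta=0$ otherwise.*

**Proof** In the first case, choose $\ell/(\ell+J)<\beta''<\beta'<\beta$. P1 divides time into periods, where a period starting at $t$ has length $\lceil t^{\beta'}\rceil$. In each period it uses (M) with $\eta=t^{-\beta''/\ell}$ until a pass occurs, and then waits.

The probability of failing to pass within $t^{\beta''}\log^2t$ stages is $O(\eta^J)$. The sum over periods is at most a constant times $\sum_tt^{-\beta'-\beta''J/\ell}$, which converges. Starting the clock late makes this sum arbitrarily small. If all passes are timely, the modes alternate, and $|\sum_{t=j}^{n-1}m_t|\le\delta(n-j)+O(n^{\beta'})$ for every $\delta>0$. Lemma 2(b) gives $x_n\to0$.

In the second case, P2 uses periods of length $JL$, where $L=\lceil13t^\beta\rceil$ and $t$ is the start of the period. Apply (O) at most $J$ times. With conditional probability at least $(\eta/4)^J$, the period contains a jam or $L$ consecutive equal rewards. The sum of these bounds is of order $\sum_tt^{-\beta(1+J/\ell)}=\infty$.

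By the conditional Borel–Cantelli lemma, almost surely there is a jam or there are infinitely many such runs. A jam gives $G=0$. For $\delta=1/4$, a late run has $R_{j,n}(u)=-L/4<-3w(n)$ for one of $u=\pm1$. Lemma 2(a) again gives $G=0$. ∎

Every rational in $(0,1)$ has the form $\ell/(\ell+J)$. To prove Theorem 5(iii), begin with a lottery that selects the game for each jump with probability equal to the size of that jump. Divide the remaining probability between absorbing states with rewards $0$ and $1$, whose values are $1$ and $0$.

### 8.2 A Scalar Game with Four States

Polynomial windows are needed even for ordinary maximization. Take two states, *low* and *high*, with rewards $0$ and $1$. P1 is the mover at *low* and P2 is the mover at *high*. A pass leads to the other state, and a slip freezes the current reward forever. For $\ell=1$ this is a game of the type studied by Bewley and Kohlberg (1978). Let $G=\liminf x_n$. By symmetry, the Mertens–Neyman values of the two states sum to one.

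**Proposition 16** *If $\beta\le\ell/(\ell+1)$, then $V_\beta=0$ at both states.*

**Proof** It suffices to treat the sliding rule. Using (M), P2 can move from *high* to *low* at arbitrarily small risk. It then plays a sequence of trials. Fix $\delta_j>0$ with a small sum.

A trial starts at *low*, at some time $t$, and uses (O) with $L=\lceil2(t+1)^\beta\rceil$. It *succeeds* if it does not end in a pass. If it does end in a pass, P2 completes the trial by playing (M) with parameter $\delta_j\eta$ until the state changes. Here $j$ is the number of earlier successes.

Each trial succeeds with conditional probability at least $\eta/4$. So the sum of $\eta$ over the trials with a given $j$ has expectation at most $4$. The reward therefore freezes at $1$ with probability at most $4\sum_j\delta_j$.

For fixed $j$, a trial has expected length $O(L)$. Hence the sum of $(t+1)^{-\beta(1+1/\ell)}$ over all stages of these trials has finite expectation. The full series diverges, so these trials almost surely occupy a finite time.

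Unless the reward freezes at $1$, it therefore either freezes at $0$ or vanishes on infinitely many complete windows. In both cases $G=0$. ∎

Since $\ell$ is arbitrary, no single $\beta<1$ preserves the value of all scalar games with four states.

## 9. Conclusion

We have characterized what an agent can guarantee for its recent rewards in a finite stochastic game with convex targets. Under recurrence, every window that grows faster than $\log n$ yields the long-term value. Without recurrence, the value rises in finitely many steps, located at rational powers of $n$. The steering policies are robust enough to be learned, approximately, from finitely many observations of each state and pair of actions.

Several questions remain. Theorem 4 gives only bounds when $\sum w^{-p}$ converges and $\sum(\log w/w)^p$ diverges for some $p\in\mathcal R$. Convexity of the targets is used throughout. We make no claim of computational efficiency, since the curves $U_\lambda$ come from quantifier elimination. Finally, it would be useful to know whether the learning algorithm can do without a lower bound on the positive transition probabilities.
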